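\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title[Critical widths for BBM-KP]{Sharp Decay Rates and Critical Widths for the BBM-KP Equations Damped Outside a Strip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how the energy decay of the linearized BBM-KP equations on $\R^2$ depends on the direction and the width of an undamped strip. The damping vanishes in the strip, has a positive lower bound outside it, and is a function of bounded variation of the transverse variable. For data with $s$ extra derivatives, $0\le s\le\sigma$, the optimal rate is $t^{-s/\sigma}$, and $\sigma$ takes exactly five values: $1$, $7/4$, $2$, $8/3$ and $\infty$. The width affects $\sigma$ only for BBM-KP-II and a strip at $30^\circ$ to the direction of propagation. There $\sigma$ jumps from $2$ to $8/3$ at the widths $\pi\sqrt{(j^2+jl+l^2)/6}$, which are Rosier's critical lengths for the Korteweg--de Vries equation up to a constant factor. When $\sigma<\infty$, the same uniform estimates hold, and are optimal, for small smooth solutions of the equation with nonlinearity $u^pu_x$ ($p\le4$ if the strip is horizontal).
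\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
This work concerns the damped Benjamin--Bona--Mahony Kadomtsev--Petviashvili (BBM-KP) equations
\begin{equation}\label{NL}
u_t+u_x+u^pu_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}+a(x,y)u=0,\qquad u(0)=u_0,
\end{equation}
on $\R^2$, together with their linearization
\begin{equation}\label{LIN}
u_t+u_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}+a(x,y)u=0,\qquad u(0)=u_0 .
\end{equation}
Here $p\ge1$ is an integer, $\gamma=1$ gives BBM-KP-II and $\gamma=-1$ gives BBM-KP-I. For $a=0$ the Cauchy problem was studied by Bona, Liu and Tom \cite{BLT} and by Saut and Tzvetkov \cite{ST}. For both equations the energy and its dissipation law are
\[
E(t)=\frac12\int_{\R^2}(u^2+u_x^2)\,dxdy,\qquad E'(t)=-\int_{\R^2}a\,u^2\,dxdy .
\]

Gallego, Gonzalez Martinez and Mu\~noz Grajales \cite{GGM} proposed to stabilize \eqref{NL} by a damping that acts outside a rectangle. They require its width in the $y$-direction to be less than $\pi$, a condition that comes from the unique continuation argument of Mammeri \cite{Mam}. They leave open the case of strips parallel to the axes \cite[Section 5, Problem $(\mathcal C)$]{GGM}. Their main theorem asserts exponential decay, and we do not use it. Indeed, its two hypotheses, that $a\in H^s(\R^2)$ and that $a$ has a positive lower bound off a bounded set, are incompatible. If $a$ is only asked to be bounded, then even $a\equiv1$ damps the $x$-frequency $\xi$ in \eqref{LIN} only at the rate $(1+\xi^2)^{-1}$, as one sees in \cite[Section 4.2]{GGM}. One should therefore look for algebraic decay, at the price of some derivatives.

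The closest results of this kind concern the wave equation. For a damping that jumps at the edges of a strip, Nonnenmacher \cite[Appendix B]{AL} found the slowly decaying modes, and Stahn \cite{Sta} proved that they give the exact rate; see \cite{DK,AK} for other profiles and shapes. For KP-II on the torus, Rivas and Sun \cite{RS} showed that controllability from a strip depends on whether it is vertical or horizontal. Exceptional sizes of a domain are familiar from boundary control. They were discovered by Rosier \cite{Ros} for the Korteweg--de Vries (KdV) equation, and they occur for boundary value problems for the Zakharov--Kuznetsov \cite{DL} and KP-II \cite{CGM} equations. We know of no earlier sharp rate for BBM-KP with an undamped strip, and of no earlier appearance of Rosier's lengths in the decay exponent of a problem without boundary.

\subsection{Setting of the Problem}
Consider the strip of width $L>0$ that makes an angle $\theta$ with the $x$-axis,
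\[
\Sigma=\{(x,y)\in\R^2:\ 0<x\sin\theta-y\cos\theta<L\}.
\]
By the symmetry $y\mapsto-y$ it suffices to take $0\le\theta\le\pi/2$. We assume throughout that
\begin{equation}\label{hyp}
\begin{cases}
a \text{ is a function of } x\sin\theta-y\cos\theta \text{ with finite total variation on }\R,\\
a=0\text{ in }\Sigma,\quad\text{and}\quad a\ge a_0>0\text{ in }\R^2\setminus\Sigma .
\end{cases}
\end{equation}
The basic example is $a=\mathbf 1_{\R^2\setminus\Sigma}$. The restriction to widths below $\pi$ in \cite{GGM} suggests the following question.
\begin{center}
\emph{Does the width of the undamped region ever change the decay exponent?}
\end{center}
We will see that it does not for horizontal or vertical strips, and that it does for exactly one angle.

\subsection{Preliminaries and notations}
We write $\|\cdot\|$ for $L^2$ norms, $\jb{\xi}=(1+\xi^2)^{1/2}$ and $J=(1-\partial_x^2)^{1/2}$. The Fourier transform is unitary. The energy space is $\cH=H^1_x(\R^2)$, with $\|f\|_{\cH}=\|Jf\|$, and $\cH^s$ is the space with norm
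\[
\|f\|_s=\|(1-\Delta)^{s/2}f\|_{\cH}.
\]
Constants may depend on $\gamma,\theta,L,a,p$ and $s$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. The set of \emph{critical widths} is
\[
\mathcal R=\Big\{\pi\sqrt{\tfrac{j^2+jl+l^2}{6}}:\ j,l=1,2,\dots\Big\}.
\]
Its smallest element is $\pi/\sqrt2$. We define $\sigma=\sigma(\gamma,\theta,L)$ by the following table.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|c}
\text{equation}&\text{strip}&\sigma\\\hline
\text{BBM-KP-II}&\pi/6<\theta\le\pi/2&1\\
&0\le\theta<\pi/6&7/4\\
&\theta=\pi/6,\ L\notin\mathcal R&2\\
&\theta=\pi/6,\ L\in\mathcal R&8/3\\\hline
\text{BBM-KP-I}&\theta\ne\pi/4&7/4\\
&\theta=\pi/4&\infty
\end{array}
\]

\subsection{Main Results}

\begin{theorem}[Sharp Linear Decay]\label{main}
Let $a$ satisfy \eqref{hyp}. Then $E(t)\to0$ as $t\to\infty$ for every solution of \eqref{LIN} with $u_0\in\cH$. Moreover:
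\begin{enumerate}
\item[(i)] If $\sigma<\infty$ and $0\le s\le\sigma$, there is $C>0$ such that
\begin{equation}\label{rate}
C^{-1}(1+t)^{-s/\sigma}\le\sup_{0\ne u_0\in\cH^s}\frac{E(t)}{\|u_0\|_s^2}\le C(1+t)^{-s/\sigma},\qquad t\ge0 .
\end{equation}
\item[(ii)] If $\sigma=\infty$, then for each $s\ge0$ this supremum has a positive lower bound independent of $t$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharp Decay for Small Data]\label{mainNL}
Let $a$ satisfy \eqref{hyp}, let $\sigma<\infty$, and let $p\ge1$ be an integer, with $p\le4$ if $\theta=0$. There is $\varepsilon_0>0$ such that \eqref{NL} has a global mild solution for every real $u_0$ with $\|u_0\|_{H^{200}(\R^2)}\le\varepsilon_0$. For $0\le s\le\sigma$, both inequalities in \eqref{rate} hold for \eqref{NL} when the supremum is taken over these data.
\end{theorem}

The solution classes are specified in Section \ref{secNL}, and the index $200$ is not optimized. For data with one extra derivative, the four finite values of $\sigma$ give the rates $t^{-1}$, $t^{-4/7}$, $t^{-1/2}$ and $t^{-3/8}$. The case $s=0$ shows that there is no uniform decay in the energy norm.

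Let us explain the table informally. The longest-lived waves of frequency $N$ survive for a time $N^{2\sigma}$. In the damped region they survive for a time $N^2$. At high frequency the group velocity is close to $\xi^{-2}(-1-3\gamma r^2,\,2\gamma r)$, where $r=\eta/\xi$. For $\gamma=1$ these vectors fill a wedge of half-angle $\pi/6$, so no wave travels along a steeper strip.

A wave that does travel along the strip has, in general, an envelope that solves a Schr\"odinger equation. The damping reflects it within a layer of thickness $N^{-1/2}$. This is the mechanism of \cite{AL,Sta}, and here it gives $\sigma=7/4$.

On the edge of the wedge the second-order dispersion vanishes. The third-order dispersion then has the same size as the drift produced by the lower-order term in $1-\partial_x^2$. The envelope thus solves a linear KdV equation with drift, and a layer of thickness $N^{-2/3}$ imposes on it the boundary conditions of \cite{Ros}. This is the origin of $\mathcal R$. Finally, for $\gamma=-1$ every function of $x-y$ is a steady state of the undamped linear equation, which explains $\sigma=\infty$.

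\subsection{Paper's outline}
Section \ref{secUC} reduces \eqref{LIN} to one-dimensional problems and proves a quantitative unique continuation property for them. Section \ref{secST} contains the upper bound in Theorem \ref{main}, and Section \ref{secOPT} the lower bounds. Theorem \ref{mainNL} is proved in Section \ref{secNL}. Section \ref{secFC} collects some comments.

\section{Well-posedness and Quantitative Unique Continuation}\label{secUC}

\subsection{The linear semigroup}
Equation \eqref{LIN} reads $u_t=\cA u$, where
\[
\cA=-i\omega(D_x,D_y)-J^{-2}a,\qquad \omega(\xi,\eta)=\frac{\xi^2+\gamma\eta^2}{\xi(1+\xi^2)} .
\]
The first term is skew-adjoint in $\cH$, while $J^{-2}a$ is bounded, self-adjoint and nonnegative. Hence $\cA$ generates a contraction semigroup $S(t)$, and $\cA^*$ is obtained by changing the sign of $\omega$. Mild solutions of $u_t=\cA u+h$ with $h\in L^1_{\rm loc}([0,\infty);\cH)$ satisfy
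\begin{equation}\label{energy}
\|u(t)\|_{\cH}^2+2\int_0^t\!\!\int a|u|^2=\|u(0)\|_{\cH}^2+2\operatorname{Re}\int_0^t(h,u)_{\cH}.
\end{equation}

We use coordinates $(z,y')$ adapted to the strip, with dual variables $(\zeta,k)$:
\[
\begin{array}{lllll}
\theta>0:& c=\cot\theta,&(z,y')=(x-cy,\,y),&(\xi,\eta)=(\zeta,\,k-c\zeta),&\ell=L/\sin\theta;\\[2pt]
\theta=0:&&(z,y')=(-y,\,x),&(\xi,\eta)=(k,\,-\zeta),&\ell=L .
\end{array}
\]
Then $a=a(z)$ and $\Sigma=\{z\in I\}$, with $I=(0,\ell)$. Put $D=-i\partial_z$ and $\Lambda=(1-\partial_{y'}^2)^{1/2}$, and let $\|\cdot\|_{\out}$ be the $L^2$ norm over $\{z\notin I\}$.

The Fourier transform in $y'$ decomposes $S(t)$ into contraction semigroups $S_k(t)$, $k\neq0$, with generators $\cA_k$. They act on the spaces $\cH_k$ of functions of $z$ with norm $\|\jb\xi\hat f\|$, and they satisfy \eqref{energy} too. For a time frequency $\tau\in\R$ we set
\[
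P(\zeta)=\xi^2+\gamma\eta^2-\tau\xi(1+\xi^2),\qquad m(\zeta)=\frac{P(\zeta)}{\xi}=\jb\xi^2(\omega-\tau).
\]
The equation $(\varepsilon-i\tau-\cA_k)v=f$ then becomes
\begin{equation}\label{stat}
(im+\varepsilon\jb\xi^2)\hat v+\widehat{av}=\jb\xi^2\hat f .
\end{equation}
The equation $(\varepsilon+i\tau-\cA_k^*)v=f$ is the same with $-m$ in place of $m$.

\subsection{Regular frequencies}

\begin{definition}
The pair $(k,\tau)$ is \emph{$M$-regular} if $|\{\zeta:|m(\zeta)|\le r\}|\le M(r+r^{1/3})$ for all $r>0$.
\end{definition}

At such frequencies the solution obeys the same bound as if the damping acted everywhere.

\begin{lemma}\label{reg}
Let $(k,\tau)$ be $M$-regular, $\varepsilon\ge0$ and $f\in\cH_k$. If $v\in\cH_k$ solves \eqref{stat}, with either sign of $m$, then
\[
\|v\|_{\cH_k}^2\le C_M\int_\R\frac{\jb\xi^6|\hat f|^2}{1+m^2}\,d\zeta .
\]
\end{lemma}

\begin{proof}
Let $\mathfrak m=\pm im+\varepsilon\jb\xi^2$, so that $|\mathfrak m+1|^2\ge1+m^2$. We first show that, for $v\in L^2$,
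\begin{equation}\label{comp}
\mathfrak m\hat v+\widehat{av}=H\ \text{ a.e.}\quad\Longrightarrow\quad\|v\|\le C_M\|H/(\mathfrak m+1)\| .
\end{equation}
We may assume that the right side is finite. Put $\hat v_0=H/(\mathfrak m+1)$, $v_1=v-v_0$ and $h=(1-a)v_0$. Then $\mathfrak m\hat v_1+\widehat{av_1}=\hat h$. Since $\operatorname{Re}\mathfrak m\ge0$, we get
\[
a_0\|v_1\|_{\out}^2\le\|h\|\,\|v_1\|,\qquad\|m\hat v_1\|\le\|h\|+C\|v_1\|_{\out}.
\]
Next we use the simplest form of the uncertainty principle of \cite{AB}. Choose $r=r(M)>0$ such that $Z=\{|m|\le r\}$ has measure at most $1/\ell$. The Hilbert--Schmidt norm of $\mathbf 1_I\mathbf 1_Z(D)$ is then at most $(2\pi)^{-1/2}<1/2$. Thus
\[
\|v_1\|\le\|v_1\|_{\out}+\tfrac12\|v_1\|+r^{-1}\|m\hat v_1\| .
\]
These three inequalities give $\|v_1\|\le C_M\|h\|$, and \eqref{comp} follows.

For $\theta=0$ this proves the lemma, because $\jb\xi=\jb k$ is constant. For $\theta>0$ we have $v\in H^1(\R)$ and $(av)'=av'+v\,da$, where $da$ is a finite measure. So \eqref{comp} applies to $v'$, with $H=i\zeta\jb\zeta^2\hat f-\widehat{v\,da}$. Summing over dyadic values of $|m|$, regularity gives $\int(1+m^2)^{-1}d\zeta\le C_M$. The term $\widehat{v\,da}$ therefore contributes at most $C_M\|v\|_{L^\infty}\le\frac12\|v'\|+C_M'\|v\|$. Absorbing $\frac12\|v'\|$ and using \eqref{comp} for $v$ ends the proof.
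\end{proof}

We now locate the remaining frequencies. Let $0<\delta<1$. For $\theta=0$ we have $P=\gamma(\zeta^2-\lambda)$ with $\lambda=\gamma(\tau k(1+k^2)-k^2)$, and we set
\[
\cT_\delta=\{(k,\tau):|k|\ge1/\delta,\ |\lambda|\le k^2\}.
\]
For $\theta>0$ we set $\Phi(\kappa)=\kappa\big(1+\gamma(\kappa-c)^2\big)$ and
\[
\cT_\delta=\{(k,\tau):|k|\ge1/\delta,\ |\tau k-\Phi(\kappa_*)|\le\delta\text{ for some real critical point }\kappa_*\text{ of }\Phi\}.
\]
The critical points are $\frac13\big(2c\pm\sqrt{c^2-3\gamma}\big)$. So $\cT_\delta$ is empty when $\gamma=1$ and $\theta>\pi/6$, and a degenerate critical point occurs only for $\gamma=1$, $\theta=\pi/6$. If $\sigma<\infty$, then $1+\gamma c^2\ne0$ and the real zeros of $\Phi$ are simple. In that case $\kappa_*\ne0$ and $\Phi(\kappa_*)\ne0$.

\begin{lemma}\label{locate}
If $\sigma<\infty$, there is $M_\delta$ such that every $(k,\tau)\notin\cT_\delta$ with $k\neq0$ is $M_\delta$-regular. If $\sigma=\infty$, every $(k,\tau)$ with $\tau\ne0$ is $M$-regular for some $M=M(k,\tau)$.
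\end{lemma}

\begin{proof}
Let $\theta=0$. The set $\{|\zeta^2-\lambda|\le r|k|\}$ has measure at most $3\sqrt{r|k|}$, which suffices if $|k|\le1/\delta$ or $|k|\le2r$. Otherwise $|\lambda|>k^2>2r|k|$, and the measure is at most $4r|k|\,|\lambda|^{-1/2}\le4r$.

Let $\theta>0$ and $\sigma<\infty$. We claim that there is $\epsilon>0$ such that, for $(k,\tau)\notin\cT_\delta$,
\begin{equation}\label{alt}
|\zeta|\ge1/\epsilon\quad\Longrightarrow\quad|m(\zeta)|\ge\epsilon|\zeta|\ \text{ or }\ |m'(\zeta)|\ge\epsilon .
\end{equation}
If not, then along some sequence $|\zeta|\to\infty$, $P(\zeta)/\zeta^2\to0$ and $P'(\zeta)/\zeta\to0$. With $\kappa=k/\zeta$ and $\mu=\tau\zeta$, this says
\[
1+\gamma(\kappa-c)^2-\mu(1+\zeta^{-2})\to0,\qquad 2-2\gamma c(\kappa-c)-\mu(3+\zeta^{-2})\to0 .
\]
The second relation gives $|\mu|\lesssim1+|\kappa|$, and the first then shows that $\kappa$ is bounded. Eliminating $\mu$, we find that a subsequence of $\kappa$ converges to a zero $\kappa_*$ of $1+\gamma(\kappa-c)(3\kappa-c)=\Phi'(\kappa)$. Hence $|k|\to\infty$ and $\tau k=\mu\kappa\to\Phi(\kappa_*)$. This contradicts $(k,\tau)\notin\cT_\delta$.

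The polynomial $P$ has degree at most three, and its coefficient of $\zeta^2$ is $1+\gamma c^2\ne0$. So $m$ takes each value at most three times. By \eqref{alt}, the part of $\{|m|\le r\}$ outside $K=[-1/\epsilon,1/\epsilon]$ has measure at most $8r/\epsilon$. Also, $\sup_K|P|$ has a positive lower bound independent of $(k,\tau)$. The Remez inequality
\[
|\{\zeta\in K:|P|\le\rho\}|\le4|K|\big(\rho/\sup\nolimits_K|P|\big)^{1/3},
\]
with $\rho=r/\epsilon$, bounds the remaining part by $Cr^{1/3}$.

If $\sigma=\infty$ and $\tau\ne0$, then $P$ is a cubic and $|m|\ge|\zeta|$ for large $|\zeta|$. The same argument applies, with constants depending on $(k,\tau)$.
\end{proof}

\subsection{Trapped frequencies}
In this subsection $\sigma<\infty$. The next lemma describes $P$ near its cluster of roots. Its statements about $\tau(k)$ will be used in Section \ref{secOPT}.

\begin{lemma}\label{normal}
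Let $\theta>0$, let $\delta$ be small, and let $(k,\tau)\in\cT_\delta$ with $k>0$. Then $|\tau|\asymp1/k$, and $P(\zeta_0+w)=-\tau q(w)$ for a real $\zeta_0$ with $|\zeta_0|\asymp k$, where $q$ is as follows.
\begin{enumerate}
\item[(i)] If $c^2>3\gamma$, then $q(w)=(w-w_3)(w^2-\lambda)$ with $w_3,\lambda$ real, $|w_3|\asymp k$ and $|\lambda|\le w_3^2/4$. For large $k$ there is a smooth choice $\tau=\tau(k)$ for which $\lambda=\pi^2/\ell^2$.
\item[(ii)] If $\gamma=1$ and $\theta=\pi/6$, then $q(w)=w^3-Aw-B$ with $A,B$ real and
\begin{equation}\label{ABbound}
|B|\le C\delta k^3,\qquad|A-2|\le C(1+|B|)/k,
\end{equation}
where $C$ is independent of $\delta$. Given $B_*,\varkappa\in\R$, for large $k$ there is a smooth choice $\tau=\tau(k)$ for which $A=2+O(1/k)$ and $B=B_*+\varkappa(A-2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\nu=\tau k$. It is within $\delta$ of $\nu_*=\Phi(\kappa_*)\neq0$, so $|\tau|\asymp1/k$. We have
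\begin{equation}\label{scaled}
-\frac{P(kX)}{\tau k^3}=X^3\Big(1-\frac{\Phi(1/X)}{\nu}\Big)+\frac X{k^2}.
\end{equation}

(i) At $(\nu,k^{-2})=(\nu_*,0)$ this monic cubic has the double root $X_*=1/\kappa_*$ and one other real root. For nearby parameters it factors as $(X-X_3)((X-X_0)^2-Y)$, where $X_0,X_3,Y$ are smooth real functions of $(\nu,k^{-2})$. At the base point, $X_0=X_*\ne X_3$ and $Y=0$. Take $\zeta_0=kX_0$, $w_3=k(X_3-X_0)$ and $\lambda=k^2Y$. Differentiating \eqref{scaled} in $\nu$ at $X=X_*$ gives $(X_3-X_*)\partial_\nu Y=X_*^3/\nu_*\ne0$ at the base point. So the implicit function theorem solves $Y=\pi^2\ell^{-2}k^{-2}$ for $\nu$.

(ii) Here $P=4\zeta^2-2\sqrt3k\zeta+k^2-\tau(\zeta^3+\zeta)$ and $\nu_*=8/(3\sqrt3)$. Put
\[
\zeta_0=\frac4{3\tau},\qquad n=\frac{\sqrt3}2k,\qquad d=\zeta_0-n,\qquad\text{so that }|d|\lesssim\delta k .
\]
Then $-P/\tau=\zeta^3-3\zeta_0\zeta^2+(1+3n\zeta_0)\zeta-n^2\zeta_0$. Expanding at $\zeta_0$ gives
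\[
A=3\zeta_0d-1,\qquad B=\zeta_0\big(d(\zeta_0+d)-1\big).
\]
Hence $|B|\lesssim\delta k^3$, $|d|\lesssim(1+|B|/k)/k$ and $A-2=3(B-d)/(\zeta_0+d)$, which proves \eqref{ABbound}. In terms of $e=nd$,
\[
A=3e-1+3e^2n^{-2},\qquad B/n=(1+en^{-2})(e-1+2e^2n^{-2}).
\]
The implicit function theorem at $(e,1/n)=(1,0)$ solves $B/n=(B_*+\varkappa(A-2))/n$ with $e=1+O(1/n)$.
\end{proof}

We recall Rosier's result \cite[Lemma 3.5]{Ros}: there exist $\mu\in\mathbb C$ and $\phi\not\equiv0$ with $\phi'''+\phi'+\mu\phi=0$ on $(0,\ell')$ and $\phi=\phi'=0$ at both endpoints if and only if $\ell'=2\pi\sqrt{(j^2+jl+l^2)/3}$ for some integers $j,l\ge1$. For $\theta=\pi/6$ we have $\ell=2L$. Rescaling $z$ by $\sqrt2$, so that $\ell'=2\sqrt2L$, we obtain for $L\notin\mathcal R$ and every $B\in\R$:
\begin{equation}\label{rosier}
(D^3-2D-B)V=0\text{ in }I\ \text{ and }\ V=V'=0\text{ on }\partial I\quad\Longrightarrow\quad V=0 .
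\end{equation}

\begin{proposition}[Quantitative Unique Continuation]\label{UC}
Let $\sigma<\infty$. There are $\delta,C>0$ with the following property. If $(k,\tau)\in\cT_\delta$, and $v,g\in L^2(\R)$ satisfy $m\hat v=\hat g$ and $g=0$ in $I$, then
\[
\|v\|_{\cH_k}\le C|k|^{\sigma}\,\Theta,\qquad\text{where }\Theta=\|v\|_{\out}+\|g\| .
\]
\end{proposition}

\begin{proof}
Complex conjugation changes $(k,\tau)$ into $(-k,-\tau)$, so we may take $k>0$. If $\theta=0$, set $\zeta_0=0$ and $q(w)=w^2-\lambda$. Put $V=e^{-i\zeta_0z}v$ and $G=e^{-i\zeta_0z}g$. From $P\hat v=\xi\hat g$ we get
\[
q(D)V=\beta(D)G,\qquad\beta(w)=\begin{cases}-(\zeta_0+w)/\tau,&\theta>0,\\ \gamma k,&\theta=0.\end{cases}
\]
In particular $q(D)V=0$ in $I$. Values of $V$ and its derivatives at $0$ and $\ell$ will always be limits from inside $I$. It is enough to prove
\begin{equation}\label{goal}
\sup_I|V|\lesssim k^{\sigma-1}\Theta .
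\end{equation}
Indeed, $\|v\|_{\cH_k}\lesssim k\|v\|+\|g\|$. This is trivial for $\theta=0$, and for $\theta>0$ it holds because $|m(\zeta)|\ge|\zeta|$ when $|\zeta|\ge Ck$.

\smallskip\noindent\emph{Step 1. Boundary values.} For $z\in\overline I$ define the polynomial in $w$
\[
\cB_z(w)=\Big(\frac{q(w)-q(D)}{w-D}V\Big)(z).
\]
For $z\in I$, apply $q(D)$ to the distribution $\mathbf 1_{(-\infty,z)}V$ and take the Fourier--Laplace transform. For $\operatorname{Im}w>0$ this gives
\[
q(w)\int_{-\infty}^ze^{-iwz'}V\,dz'=\beta(w)\int_{-\infty}^0e^{-iwz'}G\,dz'+ie^{-iwz}\cB_z(w).
\]
Let $z\to0$ and use the Cauchy--Schwarz inequality. Arguing in the same way to the right of $I$, we get for all $\rho>0$
\begin{equation}\label{trace}
|\cB_0(i\rho)|+|\cB_\ell(-i\rho)|\lesssim\rho^{-1/2}\big(|q(i\rho)|+|\beta(i\rho)|\big)\Theta .
\end{equation}
If $\theta>0$ and $\rho\lesssim k$, then $|\beta(i\rho)|\lesssim k^2$.

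\smallskip\noindent\emph{Step 2. The case $\sigma=7/4$.} Let $\rho=k^{1/2}+|\lambda|^{1/2}\lesssim k$. Suppose first that $\theta>0$. In $I$ write $V=W+c_3e^{iw_3z}$ with $(D^2-\lambda)W=0$. Then
\[
\cB_z(w)=(w-w_3)\big(wW(z)+DW(z)\big)+c_3e^{iw_3z}(w^2-\lambda).
\]
Use \eqref{trace} at $k,2k,3k$. By Lagrange interpolation, $|\cB_0(w_3)|\lesssim k^{5/2}\Theta$, and so $|c_3|\lesssim k^{1/2}\Theta$. Next use \eqref{trace} at $\rho$ and $2\rho$. There its right side is $O(k\rho^{3/2}\Theta)$, and so is the term containing $c_3$. Since $|w-w_3|\gtrsim k$ for imaginary $w$, we obtain
\begin{equation}\label{Wtrace}
\rho|W|+|W'|\lesssim\rho^{3/2}\Theta\qquad\text{on }\partial I .
\end{equation}
If $\theta=0$, take $W=V$. Then $\cB_z(w)=wW(z)+DW(z)$, and \eqref{Wtrace} follows directly from \eqref{trace}.

If $\lambda\le0$, then $|W|^2$ is convex, and $\sup_I|W|\lesssim\rho^{1/2}\Theta$. If $\lambda>0$, then $W=W(0)\cos(\sqrt\lambda z)+W'(0)\lambda^{-1/2}\sin(\sqrt\lambda z)$. In both cases
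\[
\sup_I|W|\lesssim\Big(\rho^{1/2}+\frac{\rho^{3/2}}{1+|\lambda|^{1/2}}\Big)\Theta\lesssim k^{3/4}\Theta,
\]
which gives \eqref{goal}.

\smallskip\noindent\emph{Step 3. The case $\gamma=1$, $\theta=\pi/6$.} Let $R=|B|^{1/3}$ and $\rho=k^{2/3}+R$. By \eqref{ABbound}, $\rho\lesssim k$ and $|A|\lesssim\rho^2$. Now $\cB_z(w)=w^2V+wDV+(D^2-A)V$. Using \eqref{trace} at $\rho,2\rho,3\rho$, we get
\begin{equation}\label{Vtrace}
|V^{(j)}|\lesssim\rho^{\,j+1/2}\,\Theta\qquad\text{on }\partial I,\quad j=0,1,2 .
\end{equation}

By \eqref{ABbound} again, $|A|/R^2\lesssim R^{-2}+\delta^{1/3}$. Suppose $R\ge R_0$, with $R_0$ large and $\delta$ small. Then the roots of $q$, divided by the real cube root of $B$, are close to the cube roots of unity. So $q$ has a real root $w_1$ and two roots $w_2=\overline{w_3}$ with $\operatorname{Im}w_2\ge R/2$. Write
\[
V=c_1e^{iw_1z}+c_2e^{iw_2z}+c_3e^{iw_3(z-\ell)} ,
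\]
where each exponential is bounded by $1$ in $I$. The matrix that sends $(c_1,c_2,c_3)$ to $(V(0),DV(0)/R,V(\ell))$ is
\[
\begin{pmatrix}1&1&0\\w_1/R&w_2/R&0\\e^{iw_1\ell}&0&1\end{pmatrix}+O(e^{-R\ell/2}).
\]
Its inverse is uniformly bounded if $R_0$ is large. Therefore $\sup_I|V|\lesssim(\rho^{1/2}+\rho^{3/2}/R)\Theta\lesssim k\Theta$, which implies \eqref{goal} for every $L$.

Fix such an $R_0$ and suppose $R\le R_0$. Then $\rho\asymp k^{2/3}$ and $A=2+O(1/k)$. The equation $q(D)V=0$ has bounded coefficients, so the three Cauchy data in \eqref{Vtrace} give $\sup_I|V|\lesssim k^{5/3}\Theta$. This is \eqref{goal} for $L\in\mathcal R$. If $L\notin\mathcal R$, then by \eqref{rosier} the map
\[
V\mapsto(V(0),V'(0),V(\ell),V'(\ell))
\]
is injective on the three-dimensional space of solutions when $A=2$. By compactness it is bounded below uniformly for $|B|\le R_0^3$ and $A$ near $2$. After decreasing $\delta$, the cases $j=0,1$ of \eqref{Vtrace} give $\sup_I|V|\lesssim k\Theta$.
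\end{proof}

\section{Polynomial Stabilization}\label{secST}

Proposition \ref{UC} allows no source inside the strip. To reach that situation we add to the solution a backward solution of the adjoint equation, so that the initial datum cancels.

\begin{proposition}\label{integ}
If $\sigma<\infty$, then
\begin{equation}\label{L2}
\sup_{t\ge0}\,(1+t)\|S(t)f\|_{\cH}^2+\int_0^\infty\|S(t)f\|_{\cH}^2\,dt\lesssim\|Jf\|_{\cH}^2+\|\Lambda^\sigma f\|_{\cH}^2 .
\end{equation}
The same holds for $S(t)^*$.
\end{proposition}

\begin{proof}
Fix $k\ne0$ and a function $f$ of $z$ with $\jb\xi^2\hat f\in L^2$. Since $m=\jb\xi^2(\omega-\tau)$,
\begin{equation}\label{tauint}
\iint\frac{\jb\xi^6|\hat f|^2}{1+m^2}\,d\zeta\,d\tau=\pi\|\jb\xi^2\hat f\|^2 .
\end{equation}
Apply Lemma \ref{locate} first with $\delta<1/|k|$. It shows that all pairs $(k,\tau)$ are regular with a constant depending only on $k$. Plancherel's theorem, Lemma \ref{reg} and \eqref{tauint} then bound $\int_0^\infty e^{-2\varepsilon t}\|S_k(t)f\|_{\cH_k}^2dt$ independently of $\varepsilon>0$, and likewise for $S_k^*$. Hence
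\[
v_+(\tau)=\int_0^\infty e^{i\tau t}S_k(t)f\,dt,\qquad v_-(\tau)=\int_0^\infty e^{-i\tau t}S_k(t)^*f\,dt
\]
are well defined in $L^2(\R;\cH_k)$. As the generators are closed, for almost every $\tau$ we have
\[
\pm im\hat v_\pm+\widehat{av_\pm}=\jb\xi^2\hat f .
\]
So $v=v_++v_-$ satisfies $m\hat v=\hat g$ with $g=ia(v_+-v_-)$, and $g$ vanishes in $I$. Moreover, $v$ is the transform of the function equal to $S_k(t)f$ for $t>0$ and to $S_k(-t)^*f$ for $t<0$. Thus
\[
2\pi\int_0^\infty\big(\|S_k(t)f\|_{\cH_k}^2+\|S_k(t)^*f\|_{\cH_k}^2\big)dt=\int_\R\|v(\tau)\|_{\cH_k}^2\,d\tau .
\]

Now take $\delta$ from Proposition \ref{UC}, so that all constants are independent of $k$. By Lemmas \ref{reg} and \ref{locate} and by \eqref{tauint}, the $\tau$ with $(k,\tau)\notin\cT_\delta$ contribute at most $C\|\jb\xi^2\hat f\|^2$ to the last integral. By Proposition \ref{UC}, Plancherel's theorem and \eqref{energy}, the other $\tau$ contribute at most
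\[
C|k|^{2\sigma}\int_\R\big(\|v_+\|_{\out}^2+\|v_-\|_{\out}^2\big)d\tau\le C|k|^{2\sigma}\|f\|_{\cH_k}^2 .
\]
Integration in $k$ bounds the integral in \eqref{L2}. The bound on the supremum follows because $\|S(t)f\|_{\cH}$ is nonincreasing, and the same is true for $S(t)^*$.
\end{proof}

\begin{proof}[\textbf{Proof of the decay statements in Theorem \ref{main}}]
Let $\sigma<\infty$. Since $\sigma\ge1$, the right side of \eqref{L2} is at most $C\|f\|_\sigma^2$. So $S(t)$ maps $\cH^\sigma$ to $\cH$ with norm $O((1+t)^{-1/2})$, and it is a contraction on $\cH^0=\cH$. Interpolation gives the upper bound in \eqref{rate}, and density gives $E(t)\to0$ for all $u_0\in\cH$.

Let $\sigma=\infty$. We use the theorem of Arendt--Batty and Lyubich--V\~u \cite{ArB,LV}: a bounded $C_0$-semigroup tends strongly to zero if its generator has countable spectrum on $i\R$ and the adjoint has no eigenvalue there. Fix $k\ne0$. For $\tau\ne0$ the function $\jb\xi^4/(1+m^2)$ is bounded. By Lemmas \ref{reg} and \ref{locate}, $(\varepsilon-i\tau-\cA_k)^{-1}$ stays bounded as $\varepsilon\downarrow0$. Hence the spectrum of $\cA_k$ meets $i\R$ at most at $0$. If $\cA_k^*v=0$, then $\int a|v|^2=0$, so $\omega\hat v=0$ and $v=0$. Therefore $S_k(t)\to0$ strongly, and dominated convergence in $k$ gives $E(t)\to0$.
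\end{proof}

\section{Optimality of the Rates}\label{secOPT}

We cut off exact solutions in thin layers outside the strip.

\begin{lemma}\label{quasi}
Let $\sigma<\infty$. For large $k>0$ there are $\tau(k)\in\R$ and $\psi_k\in C_c^\infty(\R)$, smooth in $k$ and supported in a fixed interval, with the following property. The functions defined by $\hat v_k=\xi\hat\psi_k$ and $g_k=P(D)\psi_k$ satisfy $g_k=0$ in $I$ and
\[
\|v_k\|_{\out}+\|g_k\|\lesssim k^{1-\sigma},\qquad\|v_k\|_{\cH_k}\gtrsim k,\qquad\|D^jv_k\|\le C_jk^j\quad(j\ge0).
\]
\end{lemma}

\begin{proof}
If $\sigma=1$, choose $\tau=O(1/k)$ so that $P(k)=0$. Then $P^{(j)}(k)=O(k^{2-j})$. It suffices to take $\psi_k=k^{-1}e^{ikz}\chi(z)$, with a fixed $0\ne\chi\in C_c^\infty(\R\setminus\overline I)$.

In the other cases, let $q$ and $\zeta_0$ be as in the proof of Proposition \ref{UC}, and take
\[
\psi_k=k^{-1}e^{i\zeta_0z}\,\chi(z/h)\,\chi((\ell-z)/h)\,V(z).
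\]
Here $\chi$ is smooth, $\chi=1$ on $[0,\infty)$ and $\chi=0$ on $(-\infty,-1]$. We take $h=k^{-1/2}$ if $\sigma=7/4$ and $h=k^{-2/3}$ otherwise. The function $V$ will solve $q(D)V=0$ on $\R$ and converge in $C^\infty_{\rm loc}$ to a nonzero function as $k\to\infty$. This gives $g_k=0$ in $I$ and the last two estimates of the lemma.

Suppose that, for some $\alpha\in\{1,2\}$, we have $|V^{(j)}|\lesssim h^{\alpha-j}$ for $0\le j\le3$ on the layers $[-h,0]$ and $[\ell,\ell+h]$. Then $\|v_k\|_{\out}\lesssim h^{\alpha+1/2}$. On the layers, $|g_k|\lesssim k^{-1}h^{\alpha-2}$ if $\sigma=7/4$, and $|g_k|\lesssim k^{-2}h^{\alpha-3}$ otherwise. In both cases $\|g_k\|\lesssim h^{\alpha+1/2}$. Now $h^{\alpha+1/2}=k^{1-\sigma}$ if $\alpha=1$ and $\sigma\in\{7/4,2\}$, or if $\alpha=2$ and $\sigma=8/3$. It remains to find $V$.

If $\sigma=7/4$, choose $\tau(k)$ so that $\lambda=\pi^2/\ell^2$, and take $V=\sin(\pi z/\ell)$.

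If $\sigma=2$, use Lemma \ref{normal}(ii) with $B_*=\varkappa=0$, and take $V=\cos(\sqrt A(z-\ell/2))-\cos(\sqrt A\,\ell/2)$.

If $\sigma=8/3$, let $j,l$ be the integers that define $L\in\mathcal R$, and put
\[
w_1^*=-\frac{2\pi(2j+l)}{3\ell},\qquad w_2^*=w_1^*+\frac{2\pi j}\ell,\qquad w_3^*=w_2^*+\frac{2\pi l}\ell .
\]
These numbers have sum $0$, and their squares have sum $4$. So they are the simple roots of $q_*(w)=w^3-2w-B_*$, with $B_*=w_1^*w_2^*w_3^*$. The three numbers $e^{iw_r^*\ell}$ are equal. For $(A,B)=(2,B_*)+O(1/k)$, the roots of $q$ are
\[
w_r=w_r^*+\frac{w_r^*(A-2)+B-B_*}{q_*'(w_r^*)}+O(k^{-2}).
\]
Let $V(z)=\sum_re^{iw_rz}/q'(w_r)$. Since $\sum_r1/q'(w_r)=\sum_rw_r/q'(w_r)=0$, we have $V(0)=V'(0)=0$, $V'(\ell)=O(1/k)$, and
\[
V(\ell)=i\ell e^{iw_1^*\ell}\sum_r\frac{w_r^*(A-2)+B-B_*}{q_*'(w_r^*)^2}+O(k^{-2}).
\]
Choose $\tau(k)$ by Lemma \ref{normal}(ii), with
\[
\varkappa=-\sum_rw_r^*\,q_*'(w_r^*)^{-2}\Big/\sum_rq_*'(w_r^*)^{-2}.
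\]
Then $V(\ell)=O(k^{-2})$. As $1/k\le h$, the layer bounds hold with $\alpha=2$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorem \ref{main}}]
Let $\sigma<\infty$. Fix $0\ne\phi\in C_c^\infty(0,1)$, and for large $N$ set
\[
U(t,z,y')=\int\phi(k-N)\,e^{i(ky'-\tau(k)t)}\,v_k(z)\,dk .
\]
Then $U(0)$ is a Schwartz function, $\|U(t)\|_{\cH}=\|U(0)\|_{\cH}\gtrsim N$ and $\|U(0)\|_s\lesssim N^{1+s}$. Moreover $U_t=\cA U+J^{-2}F$, where $F$ is given by the same integral with $ig_k+av_k$ in place of $v_k$. So $F$ vanishes in $\Sigma$ and $\|F(t)\|\lesssim N^{1-\sigma}$. Applying \eqref{energy} to $W=U-S(t)U(0)$, we get
\[
\|W(t)\|_{\cH}^2\le2\int_0^t\big(\|F\|\,\|W\|_{\out}-a_0\|W\|_{\out}^2\big)\lesssim tN^{2-2\sigma}.
\]
Given $t$, take $N=C_1(1+t)^{1/(2\sigma)}$ with $C_1$ large. Then
\[
\|S(t)U(0)\|_{\cH}^2\ge\tfrac14\|U(0)\|_{\cH}^2\gtrsim(1+t)^{-s/\sigma}\|U(0)\|_s^2 .
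\]
The same holds for the real datum $\operatorname{Re}U(0)$, because $S(t)$ is a real operator that preserves supports in $k$, and $U(0)$ and $\overline{U(0)}$ have disjoint supports in $k$.

Let $\sigma=\infty$, so that $\gamma=-1$ and $z=x-y$. Take $u_0=\partial_x\psi$, where $\psi=\epsilon^{1/2}\phi(x-y)\phi(\epsilon y)$ and $0\ne\phi\in C_c^\infty(I)$ is real. Then $au_0=0$ and
\[
\|\cA u_0\|_{\cH}\le\|\psi_{xx}-\psi_{yy}\|\lesssim\epsilon,\qquad\|u_0\|_{\cH}\asymp\|u_0\|_s\asymp1,
\]
uniformly for $0<\epsilon\le1$. So $\|S(t)u_0-u_0\|_{\cH}\lesssim\epsilon t$, and (ii) follows on letting $\epsilon\to0$.
\end{proof}

\section{The Nonlinear Equation}\label{secNL}

A mild solution of \eqref{NL} is a solution of
\begin{equation}\label{duhamel}
u(t)=S(t)u_0+\int_0^tS(t-t')\cQ(u(t'))\,dt',\qquad\cQ(u)=-\frac{J^{-2}\partial_x(u^{p+1})}{p+1}.
\end{equation}
Put $|u|_{j,r}=\|J^j\Lambda^ru\|$. For $\theta>0$ we work with functions that are continuous in time for the norm $|\cdot|_{1,97}$. For $\theta=0$ we require that $J^{10}u\in C([0,\infty);L^2)$ and $u\in L^p(0,\infty;L^\infty)$.

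\begin{proposition}\label{global}
Under the hypotheses of Theorem \ref{mainNL}, if $\mu=\|u_0\|_{H^{100}}$ is small, then \eqref{duhamel} has a global solution, and
\begin{equation}\label{source}
\int_0^\infty|\cQ(u(t))|_{2,3}\,dt\lesssim\mu^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The case $\theta>0$.} The operator $\Lambda$ commutes with $S(t)$, and $\sigma\le3$. So \eqref{L2} gives
\[
|S(t)f|_{1,r}\lesssim\jb t^{-1/2}|f|_{2,r+3}.
\]
The same bound for $S(t)^*$ gives, by duality in $\cH$, that $|S(t)f|_{0,r}\lesssim\jb t^{-1/2}|f|_{1,r+3}$. Composing the two, we obtain
\begin{equation}\label{lindec}
\jb t\,|S(t)f|_{0,1}+\jb t^{1/2}|S(t)f|_{1,1}\lesssim|f|_{2,7}.
\end{equation}
We combine the usual product estimates in $H^r(\R_{y'})$, $r\ge1$, with the inequality $\sup_z\|u(z,\cdot)\|_{H^r}^2\le|u|_{0,r}|u|_{1,r}$. They show that $|\cdot|_{1,r}$ is an algebra norm, up to a constant, and that
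\begin{equation}\label{prod}
|\cQ(u)|_{1,r}\lesssim|u|_{0,1}\,|u|_{1,1}^{p-1}\,|u|_{1,r},\qquad|\cQ(u)|_{2,r}\lesssim|u|_{0,r}^{1/2}\,|u|_{1,r}^{p+1/2}.
\end{equation}
In particular, \eqref{duhamel} has a unique local solution, which continues as long as $|u|_{1,97}$ stays bounded. Let
\[
X=X(T)=\sup_{0\le t\le T}\Big(\jb t\,|u|_{0,1}+\jb t^{1/2}|u|_{1,1}+\jb t^{-1}|u|_{1,97}\Big).
\]
Since $7=\frac{15}{16}\cdot1+\frac1{16}\cdot97$, interpolation gives $|u|_{0,7}\le X\jb t^{-7/8}$ and $|u|_{1,7}\le X\jb t^{-13/32}$. By \eqref{prod},
\[
|\cQ(u)|_{1,97}\lesssim X^{p+1},\qquad|\cQ(u)|_{2,7}\lesssim X^{p+1}\jb t^{-67/64}.
\]
Insert these bounds in \eqref{duhamel}. For the highest norm we use that $S(t)$ is a contraction for $|\cdot|_{1,97}$. For the other two we use \eqref{lindec} and $67/64>1$. The result is $X\le C\mu+CX^{p+1}$. For small $\mu$, continuity in $T$ gives $X\le2C\mu$. So the solution is global and \eqref{source} holds.

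\emph{The case $\theta=0$.} Now $\Lambda=J$ commutes with $S(t)$. Four applications of \eqref{L2} give $\|J^2S(t)f\|\lesssim\jb t^{-2}\|J^{10}f\|$. For fixed $\xi$, the undamped group is a rescaled Schr\"odinger group in $y$. The one-dimensional $L^4_tL^\infty_y$ Strichartz estimate therefore gives
\[
\|e^{-it\omega(D_x,D_y)}f\|_{L^4(\R;L^\infty)}\lesssim\int\jb\xi^{3/4}\|\hat f(\xi,\cdot)\|\,d\xi\lesssim\|J^2f\| .
\]
Treating $J^{-2}au$ as a source, we get $\|S(\cdot)f\|_{L^4(0,1;L^\infty)}\lesssim\|J^2f\|$. Summing over unit time intervals, we find for $1\le p\le4$ that
\[
\|S(\cdot)f\|_Y\lesssim\|J^{10}f\|,\qquad\text{where }\|u\|_Y=\sup_{t\ge0}\|J^{10}u(t)\|+\|u\|_{L^p(0,\infty;L^\infty)}.
\]
The product estimate in the $x$ variable reads
\[
\|J^{10}(u_1\cdots u_{p+1})\|\lesssim\sum_j\|J^{10}u_j\|\prod_{i\ne j}\|u_i\|_{L^\infty}.
\]
It gives $\int_0^\infty\|J^{10}\cQ(u)\|\,dt\lesssim\|u\|_Y^{p+1}$, and the corresponding bound for differences. By Minkowski's inequality, the right side of \eqref{duhamel} is a contraction on a ball $\|u\|_Y\le C\mu$. Its fixed point satisfies \eqref{source}.
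\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{mainNL}}]
Let $W=u-S(t)u_0$. By \eqref{L2}, \eqref{source} and Minkowski's inequality,
\begin{equation}\label{rem}
\|W\|_{L^2(0,\infty;\cH)}+\|W\|_{L^\infty(0,\infty;\cH)}\lesssim\|u_0\|_{H^{100}}^2\le\|u_0\|_{H^{200}}\|u_0\| .
\end{equation}
Since $(\cQ(u),u)_{\cH}=0$, the energy is nonincreasing by \eqref{energy}. For $t\ge1$ and $0\le s\le\sigma$, Theorem \ref{main} and \eqref{rem} give
\[
tE(t)\le\int_{t/2}^t\|u\|_{\cH}^2\lesssim t^{1-s/\sigma}\|u_0\|_s^2+\|u_0\|^2\lesssim t^{1-s/\sigma}\|u_0\|_s^2 .
\]
For $t\le1$ we use $E(t)\le E(0)$. This proves the upper bound.

For the lower bound, fix $t$ and let $f$ be the real Schwartz datum built for this $t$ in Section \ref{secOPT}. Take $u_0=\epsilon f$. By \eqref{rem}, $u(t)=\epsilon S(t)f+O(\epsilon^2)$ in $\cH$. As $\epsilon\to0$, the ratio $E(t)/\|u_0\|_s^2$ tends to its linear value, which is at least $C^{-1}(1+t)^{-s/\sigma}$.
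\end{proof}

\section{Further Comments}\label{secFC}

Theorems \ref{main} and \ref{mainNL} show that, under \eqref{hyp}, no restriction on the width is needed to stabilize linear waves, or small smooth nonlinear waves with $p\le4$, when the undamped strip is horizontal or vertical. In particular, the parity of $p$, which is an obstacle in \cite{GGM}, plays no role for small data.

Sharpness has a slightly different meaning in the two theorems. For \eqref{LIN}, the uniform boundedness principle turns \eqref{rate} into a statement about single solutions: for any positive $\epsilon(t)\to0$, some $u_0\in\cH^s$ has $\limsup_{t\to\infty}t^{s/\sigma}E(t)/\epsilon(t)=\infty$. In Theorem \ref{mainNL} the data are smooth, so each solution has $E(t)=O(1/t)$, and sharpness refers to the uniform estimate.

We close with three questions that the present method does not settle.

\begin{enumerate}
\item[$(\mathcal A)$] \emph{Continuous damping.} The thickness of our layers comes from the jump of $a$. If $a$ vanishes like a power of the distance to $\Sigma$, the results of \cite{DK} suggest that $7/4$ and $8/3$ change. The polynomial $w^3-2w$ does not depend on $a$, so we expect the set $\mathcal R$ to persist.

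\item[$(\mathcal B)$] \emph{Damping that varies along the strip.} The lower bounds of Section \ref{secOPT} only need $a$ to be bounded, zero in $\Sigma$, and at least $a_0$ outside. The upper bound uses the invariance of $a$ along the strip. Does \eqref{rate} hold without it?

\item[$(\mathcal C)$] \emph{Nonlinear effects at low regularity.} Does Theorem \ref{mainNL} hold for data that are small only in $\cH^s$? At a critical width, a wave of frequency $N$ remains in the strip for a time $N^{16/3}$, which may be long enough for the nonlinearity to change the rate.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AK} B. Achammer and P. Kleinhenz, Optimal decay for waves damped by superellipses, arXiv:2606.06166.

\bibitem{AB} W. O. Amrein and A. M. Berthier, On support properties of $L^p$-functions and their Fourier transforms, J. Funct. Anal. 24 (1977), 258--267.

\bibitem{AL} N. Anantharaman and M. L\'eautaud, Sharp polynomial decay rates for the damped wave equation on the torus, with an appendix by S. Nonnenmacher, Anal. PDE 7 (2014), 159--214.

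\bibitem{ArB} W. Arendt and C. J. K. Batty, Tauberian theorems and stability of one-parameter semigroups, Trans. Amer. Math. Soc. 306 (1988), 837--852.

\bibitem{BLT} J. L. Bona, Y. Liu and M. M. Tom, The Cauchy problem and stability of solitary-wave solutions for RLW-KP-type equations, J. Differential Equations 185 (2002), 437--482.

\bibitem{CGM} R. de A. Capistrano-Filho, F. A. Gallego and J. R. Mu\~noz, Critical lengths for the linear Kadomtsev--Petviashvili II equation, arXiv:2409.03221.

\bibitem{DK} K. Datchev and P. Kleinhenz, Sharp polynomial decay rates for the damped wave equation with H\"older-like damping, arXiv:1908.05631.

\bibitem{DL} G. G. Doronin and N. A. Larkin, Stabilization of regular solutions for the Zakharov--Kuznetsov equation posed on bounded rectangles and on a strip, arXiv:1209.5767.

\bibitem{GGM} F. A. Gallego, V. H. Gonzalez Martinez and J. C. Mu\~noz Grajales, Global stabilization for the BBM-KP equations on $\R^2$, arXiv:2410.01998.

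\bibitem{LV} Yu. I. Lyubich and V\~u Qu\^oc Ph\'ong, Asymptotic stability of linear differential equations in Banach spaces, Studia Math. 88 (1988), 37--42.

\bibitem{Mam} Y. Mammeri, Unique continuation property for the KP-BBM-II equation, Differential Integral Equations 22 (2009), 393--399.

\bibitem{RS} I. Rivas and C. Sun, Internal controllability of nonlocalized solution for the Kadomtsev--Petviashvili II equation, SIAM J. Control Optim. 58 (2020), 1715--1734.

\bibitem{Ros} L. Rosier, Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{ST} J.-C. Saut and N. Tzvetkov, Global well-posedness for the KP-BBM equations, Appl. Math. Res. Express 2004, no. 1, 1--16.

\bibitem{Sta} R. Stahn, Optimal decay rate for the wave equation on a square with constant damping on a strip, arXiv:1607.03633.

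\end{thebibliography}
\end{document}
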